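# The Existence of Anonymous Strategyproof Facility Location Mechanisms on Discrete Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite unweighted graphs admit, for every number of agents, a deterministic facility location mechanism that is anonymous, onto and strategyproof (SP). Agents and the facility are located at vertices, and costs are distances. Our main result is that this question is undecidable, even for graphs of diameter at most 8. Given a two-counter machine, we construct a graph that has such a mechanism for every number of agents if the machine never halts, and for no sufficiently large even number if it halts. Hence these graphs have no algorithmically checkable characterization, and there is no computable bound on the number of agents needed to witness an impossibility.

## 1 Introduction

A facility is to be built in a network, and each of $n$ agents wants it close to her. A mechanism collects the agents' locations and chooses a location for the facility. It is strategyproof (SP) if no agent can gain by lying. To exclude constant mechanisms and dictatorships, one also asks that it be onto and anonymous. We call a deterministic mechanism with all three properties *admissible*. The first question about a network is whether it has an admissible mechanism at all.

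For continuous networks the answer is known. The median schemes of Moulin [1] work on the line. Schummer and Vohra [2] extended them to trees and showed that a cycle creates a local dictator. A continuous network therefore has admissible mechanisms for all $n$ exactly when it is a tree.

On discrete graphs, cycles no longer settle the matter. Grids have coordinate-wise medians, and cliques have plurality voting. Dokow et al. [3] characterized the onto SP mechanisms on discrete lines, and proved that on long cycles they are almost dictatorial. Filimonov and Meir [4] gave a characterization for discrete trees, with the aim of understanding which features of the theory come from the topology of the graph. These results suggest that the discrete theory is a small perturbation of the continuous one, and that a criterion for all graphs might eventually be found.

We show that no such criterion can be checked by an algorithm. The cause is the phenomenon that separates discrete trees from continuous ones in [4]: an agent may move the facility between two vertices that are equally far from her. On a tree this effect is local. In a suitable graph, the influence of such indifferent agents must encode a computation.

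### 1.1 Structure and Contribution

Our main result, Theorem 6.1, says that it is undecidable whether a finite unweighted graph has an admissible mechanism for every $n$. Every vertex is both a possible report and a possible outcome, and no further axiom is imposed.

After the notation in Section 3, the proof proceeds in three reductions. Section 4 encodes a two-counter machine by binary votes with abstentions, linked by clauses. Section 5 turns the clauses into incentive constraints on preferences with three levels. Section 6 realizes these preferences in an unweighted graph.

The last step is the main one. Every vertex added to create a distance is also a new compromise that a mechanism may choose, and a new kind of agent that it must keep honest. We build a graph in which every admissible mechanism for an even number of agents contains a rule on the intended alternatives.

## 2 Related Work

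Besides [3, 4], existence questions on discrete graphs have been studied under the stronger requirement of false-name-proofness [5, 6]. Rogowski and Dziubiński [7] automate the search for randomized SP mechanisms on a given continuous network with a fixed number of agents.

For rich domains of strict preferences there are structural answers. Nehring and Puppe [8] characterize the generalized single-peaked domains that admit anonymous SP rules. Our Lemma 6.10 is a pivot argument in the spirit of their derivation of veto power. Chatterji, Sanver and Sen [9] and Chatterji and Massó [10] derive forms of single-peakedness from the existence of anonymous, unanimous, tops-only SP rules. Anonymous SP rules for two alternatives with indifference are described in [11]. We also use the option sets of Barberà and Peleg [12].

The closest undecidability result is due to Larrauri [13]. It concerns whether the basic linear programming relaxation solves a promise constraint satisfaction problem, which amounts to the existence of symmetric polymorphisms of all arities. There the constraints are arbitrary relations given in the input. Here they all come from a single graph metric. Our proof does not use that result.

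## 3 Preliminaries

Let $G=(V,E)$ be a finite, connected, unweighted graph with distance $d$. A mechanism is a function $f:V^n\to V$, and an agent at $v$ has cost $d(v,z)$ for outcome $z$. We write $N[v]$ for $v$ together with its neighbors, and $v^k$ for $k$ agents at $v$.

**Definition 3.1 (Admissible).** A mechanism is **SP** if no agent can lower her cost by changing her report. It is **onto** if its range is $V$, and **anonymous** if it is invariant under permutations of the agents. It is **admissible** if it has all three properties.

We use SP and anonymity in the same sense when agents have abstract types with given preferences. A group *can obtain* an outcome if some joint report produces it while the other reports stay fixed. The following standard facts are used throughout.

**Lemma 3.2.** Let $f$ be SP.

1. A group of agents of the same type cannot obtain an outcome that they prefer to the truthful one.
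2. If the outcome is $z$, it remains $z$ when agents change to a type whose unique best outcome in the range is $z$.

In particular, an admissible mechanism satisfies $f(v^n)=v$.

*Proof.* For (1), restore the true reports one at a time. No step makes the group worse off. For (2), each agent who changes could recover $z$ with her old report. ∎

We rely on two published results.

**Theorem 3.3 (Minsky [14]).** It is undecidable whether a two-counter machine, started in state $q_0$ with both counters zero, reaches a given state $q_h$.

If it does, we say that it *halts*. A transition increments a counter, decrements a positive counter, tests that a counter is zero, or does nothing. By inserting idle transitions, we assume that every transition joins two distinct states and that no two transitions join the same pair.

**Theorem 3.4 (Bollobás and Sauer [15]).** There are finite graphs of arbitrarily large girth that have chromatic number 3 and exactly one partition into three independent sets.

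## 4 Ballot Systems

**Definition 4.1 (Ballot System).** A **ballot system** has finitely many *voters*, *issues* and *clauses*. On each issue $j$, a voter has the ballot $+$, the ballot $-$, the ballot "abstain", or no ballot. The ballot $+$ supports the *literal* $j^+$ and opposes $j^-$, and the ballot $-$ does the reverse. A clause $C$ is a set of at least two literals on distinct issues. Let $T_C$ be the set of voters with ballots on all issues of $C$. We require:

- (B1) Two clauses have at most one issue in common.
- (B2) A voter with ballots on two issues of $C$ belongs to $T_C$.
- (B3) Every literal of $C$ is opposed by some voter in $T_C$.

Let $K$ be the largest size of a clause. For a multiset $p$ of voters, let $k_j(p)$ be the number of $+$ ballots on $j$, and let $x_j(p)$ be the multiset of those who abstain on $j$.

**Definition 4.2 (Solution).** For each issue $j$, let $\varphi_j$ be a real function on multisets of abstainers that vanishes on the empty multiset and changes by at most 1 when one abstainer is added. The *score* of $j^+$ at $p$ is

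$$\#\{+\text{ ballots on }j\}-\#\{-\text{ ballots on }j\}+\varphi_j(x_j(p)),$$

and the score of $j^-$ is its negative. The literal $j^+$ *holds* if its score is positive, and otherwise $j^-$ holds. The functions form a **solution** if, for every clause $C$ and every nonempty multiset from $T_C$, some literal of $C$ holds.

**Definition 4.3 (Threshold System).** Consider integers $\theta_j(x)\in[0,N+1]$, indexed by issues and multisets of at most $N$ abstainers. A multiset $p$ *refutes* $j^+$ if $k_j(p)+K<\theta_j(x_j(p))$. It refutes $j^-$ if $k_j(p)-K\ge\theta_j(x_j(p))$. The integers form an **$N$-threshold system** if no clause $C$ has all its literals refuted by a multiset of $N$ voters from $T_C$, at least $K$ of whom abstain on no issue of $C$.

**Theorem 4.4.** From a two-counter machine one can compute a ballot system such that:

1. If the machine does not halt, the system has a solution.
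2. If the machine halts, then for all sufficiently large $N$ there is no $N$-threshold system.

### 4.1 Approximate Computations

Represent counter values $(c_1,c_2)$ by the vector $(c_1,c_2,1)$, and let $\|\cdot\|$ be the $\ell_1$ norm. A transition acts by a linear map $\Lambda$, which adds $x_3$ to $x_i$, subtracts $x_3$ from $x_i$, or is the identity. It is enabled exactly when a linear form $\lambda$ is positive. This form is $x_i$ for a decrement, $x_3-x_i$ for a zero test, and $x_3$ otherwise. We have $\|\Lambda x\|\le2\|x\|$ and $|\lambda(x)|\le\|x\|$.

Let $Q_q$ consist of $0$ and all positive multiples of vectors reachable in state $q$. Let $\delta_q(x)$ be the $\ell_1$ distance from $x$ to $Q_q$.

A *claim* is a pair $(x,m)\in\mathbb R_{>0}^3\times\mathbb R_{>0}$. Its *error* is $\varepsilon=\|x\|-2m$, and it is *true at $q$* if $\delta_q(x)<\varepsilon$. We use three kinds of *steps*, with primes marking conclusions.

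- The start step has a conclusion at $q_0$ and the condition $\varepsilon'>x_1'+x_2'$.
- A transition from $q$ to $q'$ gives a step with a premise at $q$, a conclusion at $q'$, and the conditions $\lambda(x)>\varepsilon$ and $\varepsilon'>2\varepsilon+\|x'-\Lambda x\|$.
- The stop step has only a premise, at $q_h$.

Positivity of the claims is part of the conditions of every step.

**Lemma 4.5.**

1. Under the conditions of a start or transition step, the conclusion is true provided that the premise, if there is one, is true. If the machine does not halt, no claim is true at $q_h$.
2. Suppose the machine halts through states $q_0,\dots,q_r=q_h$. Then there are rational claims $(x^i,m_i^+)$ and $(x^i,m_i^-)$ with $m_i^-<m_i^+$ that satisfy the conditions of all steps of the run, including start and stop. Here $(x^i,m_i^+)$ is the conclusion at time $i$, and $(x^i,m_i^-)$ is the next premise.

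*Proof.* (1) For the start step, $\delta_{q_0}(x')\le x_1'+x_2'$. For a transition, take $v\in Q_q$ with $\|x-v\|<\varepsilon$. Then $\lambda(v)>0$, so $\Lambda v\in Q_{q'}$, and

$$\|x'-\Lambda v\|\le\|x'-\Lambda x\|+2\varepsilon<\varepsilon'.$$

If the machine does not halt, then $\delta_{q_h}(x)=\|x\|>\varepsilon$.

(2) Let $v_i$ be the vector at time $i$, and put $x^i=v_i+\eta(1,1,0)$. Then $x^{i+1}=\Lambda x^i$ and $\lambda(x^i)\ge1-\eta$. Choose $m_i^+$ and $m_i^-$ to give errors $8^{i+1}\eta$ and $2\cdot8^{i+1}\eta$, respectively. All conditions hold for a small rational $\eta>0$. ∎

### 4.2 The Construction

Give each state $q$ three variables, forming a vector $x_q$. A step uses these vectors for its claims and has its own variables $m,m'$. Its conditions are finitely many strict homogeneous linear inequalities with integer coefficients.

We rewrite them as *comparisons* $z(S)<z(S')$, where $z(S)$ is the sum of a possibly empty set $S$ of variables. Positivity conditions already have this form. Write each other inequality between two sums of variables, with repetitions. Replace each occurrence on the left by a fresh variable that is required to be larger, and each occurrence on the right by a fresh variable that is required to be smaller. Every solution of the comparisons satisfies the original conditions. Every rational solution of the conditions extends to a positive rational solution of the comparisons.

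Add a variable $b_q$ for each state and a variable $\pi$ for each comparison. The *main voters* are $Y$, $Z$, and one voter for each variable. In a multiset, the value of a variable is the multiplicity of its voter. The main voters have ballots on two kinds of issues.

- On the *state issue* $q$, the voters $Y$ and $b_q$ vote $+$, the three voters of $x_q$ abstain, and the other main voters vote $-$.
- On a *gauge* $\langle S\rangle$, the voter $Y$ and those in $S$ vote $+$, and the other main voters vote $-$. Each use of a gauge below is a new issue.

Each step gives one clause, consisting of:

- $q^-$ and $\langle b_q,m\rangle^+$, if it has a premise at $q$;
- $q'^+$ and $\langle b_{q'},m'\rangle^-$, if it has a conclusion at $q'$;
- $\langle S,\pi\rangle^+$ and $\langle S',\pi\rangle^-$, for each of its comparisons $z(S)<z(S')$.

Add two *calibration clauses*, each with three new issues and three new voters. In the first, all literals are negative, and the $i$th voter votes $+$ on the $i$th issue and $-$ on the other two. The second is the same with all signs reversed.

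Call gauges and calibration issues *plain*. Each has occurred exactly once so far. Finally, add an issue $0$. For each plain issue $j$, add two voters with ballots only on $0$ and $j$, one voting $+$ on both and one voting $-$ on both. Add the *link clause* $\{0^-,j^+\}$ if $j$ occurred negatively, and $\{0^+,j^-\}$ if it occurred positively.

Condition (B1) holds because two steps share at most one state. Conditions (B2) and (B3) are immediate from the construction.

*Proof of Theorem 4.4.* (1) Put $\varphi_q=-\delta_q$. The other issues have no abstainers and are decided by majority, which satisfies the link and calibration clauses.

Consider a multiset $p$ of main voters, and let $H$ be $|p|/2$ minus the multiplicity of $Y$. Then $\langle S\rangle^+$ holds exactly when $z(S)>H$, and the score of $q^+$ is

$$2(b_q-H)+\|x_q\|-\delta_q(x_q).$$

Suppose no literal in the clause of some step holds. Then all its comparisons are satisfied. If there is a premise, then $b_q+m\le H$ and $q^+$ has positive score, so the premise is true. By Lemma 4.5, this is not the stop step, and the conclusion is true. Together with $b_{q'}+m'>H$, this gives $q'^+$ a positive score, a contradiction.

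(2) Suppose an $N$-threshold system exists for a large $N$. We omit the argument of $\theta_j$ when there are no abstainers, and write $\theta=\theta_0$.

If a plain issue $j$ occurred negatively, then $\theta_j\le\theta+2K$. Otherwise, a multiset with $\theta+K$ positive ballots refutes both literals of its link clause. Symmetrically, $\theta_j\ge\theta-2K$ if $j$ occurred positively. Hence, for plain literals in step and calibration clauses,

$$j^-\text{ is refuted if }k_j\ge\theta+3K,\qquad j^+\text{ is refuted if }k_j<\theta-3K.\tag{1}$$

Splitting $N$ as evenly as possible among the voters of each calibration clause shows that $\theta$ and $N-\theta$ are both at least $\lfloor N/3\rfloor-3K$.

Take the claims of Lemma 4.5(2), and extend them to solutions of the comparisons of each step in the run. Scale all of these by a common factor so that the values are integers, every comparison has a gap of at least $8K$, and $m_i^+-m_i^-\ge10K$. Fix an integer $H$ larger than $4K$ plus the sum of all these values. None of this depends on $N$.

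For each step in the run, form a multiset with these values, with $\theta-H$ copies of $Y$, and, where applicable, with

$$\pi=H-4K-z(S),\qquad b_q=H-4K-m,\qquad b_{q'}=H+4K-m'.$$

Fill it up to size $N$ with copies of $Z$. For large $N$ this is possible and uses at least $K$ copies of $Z$. By (1), every gauge literal of the clause is refuted. Moreover, $k_q=\theta-4K-m$ and $k_{q'}=\theta+4K-m'$.

We claim that, for all $i$,

$$\theta_{q_i}(x^i)\le\theta+5K-m_i^+.\tag{2}$$

Inequality (2) says exactly that the literal $q_i^+$ is not refuted in the step that concludes at time $i$. It therefore holds for $i=0$. Given (2), the next step has

$$k_{q_i}-K=\theta-5K-m_i^-\ge\theta_{q_i}(x^i),$$

so its premise literal is refuted. If $i<r$, its conclusion literal cannot also be refuted, which gives (2) for $i+1$. If $i=r$, every literal of the stop clause is refuted, a contradiction. ∎

## 5 SP Rules on Three-Level Domains

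**Definition 5.1 (Three-Level Domain).** Let $A$ be a finite set of alternatives, partitioned into *regions*, one of which is a singleton $\{e\}$. Write $R(a)$ for the region of $a$. There is also a null outcome $\bot\notin A$.

A *type* carries a pair $(L,M)$, where $\emptyset\ne L\subseteq M$ and $M$ is a union of regions. It *likes* the members of $L$ and *accepts* those of $M$. Its indifference classes, from best to worst, are $L$, then $M\setminus L$, then everything else including $\bot$. Several types may carry the same pair when $L\neq M$.

A **three-level domain** $D$ is a finite set of types that contains:

- the *fan* $(\{a\},R(a))$ of every $a\in A$;
- the type $t^*=(\{e\},A)$;
- with each $t=(L,M)$, the type $\bar t=(M,M)$.

The only types that may accept $e$ are the fan of $e$, $t^*$ and $(A,A)$. All other types are *ordinary*.

**Definition 5.2 (Strong and Weak Rules).** A **strong rule** is an anonymous SP map $D^n\to A\cup\{\bot\}$ such that:

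- the outcome is $\bot$ or is accepted by all agents;
- if some alternative is liked by all agents, then so is the outcome.

A **weak rule** is an anonymous SP map from profiles of ordinary types to $A\cup\{\bot\}$ with the following property for every region $R\neq\{e\}$. If some agent has type $(R,R)$, the outcome is in $R\cup\{\bot\}$. If all agents have this type, it is in $R$.

**Theorem 5.3.** From a ballot system one can compute a three-level domain such that:

1. If the system has a solution, the domain has a strong rule for every $n$.
2. If the domain has a weak rule for $N+1$ agents, the system has an $N$-threshold system.

*Proof.* The regions are $\{e\}$, a singleton $\{\omega\}$, a set $R_C=\{o_{C,\ell}:\ell\in C\}$ of *witnesses* for each clause, and $R_j=\{j^+,j^-\}$ for each issue. We take the following types, together with those required by Definition 5.1.

- Each voter is a type. She likes $\omega$, the witnesses of every clause $C$ for which she is in $T_C$, and the literals she supports. She also accepts $R_j$ whenever she has a ballot on $j$.
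- For each clause $C$ and $\ell\in C$ there is an *auditor* $(C,\ell)$. She likes the opposite literal $\neg\ell$ and all witnesses of $C$ except $o_{C,\ell}$. She accepts $R_C$ and the regions of the issues of $C$.

(1) Extend the scores to the new types as follows. The fan of a literal supports it. The auditor $(C,\ell)$ opposes $\ell$ and supports the other literals of $C$, and the fan of $o_{C,\ell}$ does the reverse. The type $t^*$ and the types $(M,M)$ contribute zero.

A region is *open* if all agents accept it. The *winner* of an open singleton region is its element. The winner of an open $R_j$ is the literal that holds. In an open $R_C$, witnesses liked by all agents take precedence. Subject to this, the winner is the witness whose literal has the highest score, with ties broken in a fixed order that puts negative literals first.

Order the regions with $\{e\}$ first, then $\{\omega\}$, then the clause regions, then the issue regions. The rule returns the winner of the first open region, or $\bot$ if there is none.

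No agent can improve the winner of an open region. Each report contributes between $-1$ and $1$ to each score. An agent who is not indifferent within the region contributes $1$ to what she likes and $-1$ to the rest. Her true report also never denies precedence to a witness she likes, and denies it to all the others.

An outcome outside the open regions is either unobtainable or in her worst class. So it remains to show that each agent finds the first winner at least as good as the winner of any other open region.

If two issue regions are open, then an earlier region is open. Indeed, if $\{\omega\}$ is not open, some agent has the accepted set of an auditor of a clause $C$. Both issues belong to $C$, so (B1) and (B2) imply that everyone accepts $R_C$.

This settles the comparison for all types except an auditor $(C,\ell)$ when the outcome is $o_{C,\ell}$ and the region of $\ell$ is open. In that case no witness is liked by all, and every agent who contributes to the scores is a voter in $T_C$ or an auditor of $C$. Using (B3), replace each auditor $(C,\ell')$ by a voter in $T_C$ who opposes $\ell'$. No literal of $C$ gains score, and afterwards some literal of $C$ holds. So one held before the replacement. By the choice of the winner, $\ell$ holds, and the auditor does not prefer the winner of its region. Thus the rule is SP.

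Finally, suppose all agents like some alternative $a$. Then they all like the winner of $R(a)$. For witnesses this follows from precedence. For a literal, every agent either supports $a$, or likes both literals and contributes zero. By the comparison above, all agents like the outcome.

(2) Fix an issue $j$. Consider profiles with one agent of type $(R_j,R_j)$ and $N$ agents of ordinary types that accept $R_j$. The outcome is always in $R_j$. To see this, start with all agents of type $(R_j,R_j)$ and change $N$ of them one at a time. The outcome stays in $R_j\cup\{\bot\}$, and it cannot become $\bot$, since the agent who changed could restore it.

On these profiles, SP implies that replacing a voter who supports a literal by its fan does not change the outcome. It also implies that replacing a fan of $j^-$ by a fan of $j^+$ cannot turn $j^+$ into $j^-$. Hence there are thresholds such that, when the $N$ agents are voters and fans, the outcome is $j^+$ exactly if $k_j\ge\theta_j(x_j)$.

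Suppose a multiset as in Definition 4.3 refutes every literal of a clause $C$. Remove $|C|-1$ voters who abstain on no issue of $C$, and add the $|C|$ auditors of $C$. Let auditor $(C,\ell)$ report $(R_j,R_j)$, where $j$ is the issue of $\ell$. If the other auditors were fans of $\ell$, the outcome would be $\neg\ell$, since $k_j$ would have changed by less than $K$. These fans cannot obtain $\ell$ by posing as auditors, so the outcome is $\neg\ell$ with the actual auditors too.

Thus every auditor can obtain an alternative that she likes. No alternative is liked by all of them, which contradicts SP. ∎

## 6 SP Mechanisms on Discrete Graphs

**Theorem 6.1.** From a two-counter machine one can compute a finite, connected, unweighted graph $G$ of diameter at most 8 such that:

1. If the machine does not halt, $G$ has an admissible mechanism for every number of agents.
2. If the machine halts, $G$ has no admissible mechanism for any sufficiently large even number of agents.

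We build $G$ from a three-level domain $D$. We then show that a strong rule for $n$ agents gives an admissible mechanism for $n$ agents, and that an admissible mechanism for $2n\ge4$ agents gives a weak rule for $n$ agents.

### 6.1 The Graph

Fix a graph $\Gamma$ as in Theorem 3.4 with girth at least 120, and call its independent sets *classes* 0, 1 and 2. Every vertex has neighbors in both other classes, since otherwise it could be moved to another class.

Choose ten *terminals* at pairwise distance at least 10 in $\Gamma$:

- $x$ and $g$ in class 2, and $s$ and $s'$ in class 0;
- a triple with classes $(2,2,1)$ and a triple with classes $(1,1,0)$.

This is possible because a shortest cycle is isometric. Take ten vertices spaced at least 12 apart on it, and move each by at most one edge.

Take two copies of $D$, with alternatives $A^1$ and $A^2$. Their elements are called *sites*. The symbols $e$ and $t^*$ refer to the copy under discussion. A *block* $B$ has four layers:

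- a *root* $\rho$;
- a *parent* $p(v)$ for each middle vertex $v$, adjacent in $B$ only to $v$ and $\rho$;
- the *middle vertices*: the vertices of $\Gamma$, the sites, vertices $w_a,y_a$ for each site $a$, a vertex $\alpha_R$ for each region $R$ of each copy, and vertices $\gamma_1,\gamma_2$;
- the *bottom vertices*: the types of both copies.

The remaining edges are as follows.

- (E1) We keep the edges of $\Gamma$ and add a triangle on each triple of terminals.
- (E2) Each site $a\in A^k$ is adjacent to $g$, $w_a$, $y_a$, $\alpha_{R(a)}$ and $\gamma_k$.
- (E3) Each $w_a$ is adjacent to $x$ and $s$. Each $y_a$ is adjacent to $s$, $s'$, and $w_b$ for all $b\in R(a)$.
- (E4) In each copy, $y_e$ is also adjacent to $t^*$ and to every $w_b$ of that copy.
- (E5) The vertices $\gamma_1,\gamma_2,s'$ form a triangle.
- (E6) Each type $t$ is adjacent to the sites it likes, and to $\bar t$ if $t\ne\bar t$.

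A type is at distance 1 from the sites it likes, 2 from the other sites it accepts, and 3 from all remaining sites. Apart from edges to parents, new edges meet $\Gamma$ only at terminals. Therefore:

$$\text{in }B-\rho,\text{ no edge of }\Gamma\text{ lies on a cycle of length less than }10.\tag{3}$$

To form $G$, identify the roots of two *primary* blocks into one vertex $\rho_0$. At each parent of a primary block, attach a new *secondary* block by its root. Distances within each block are unchanged, and every vertex is within distance 4 of $\rho_0$.

### 6.2 From Rules to Mechanisms

**Lemma 6.2.** If $D$ has a strong rule for $n$ agents, then a block has an admissible $n$-agent mechanism that returns $\rho$ whenever some agent reports $\rho$.

*Proof.* Assume $n\ge2$. On every edge in (E1) between different classes, put a *pointer* toward the lower class. Add pointers from $x$ to every $w_a$, from every $w_a$ to $s$, from every $y_a$ and both copies of $t^*$ to $s$ and $s'$, and from $\gamma_1,\gamma_2$ to $s'$. Directed paths of pointers have length at most 2.

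A vertex *permits* $\rho$, the vertices it reaches by pointers, and itself unless it is a site. A middle vertex also permits its parent. A bottom vertex also permits the parents of its middle neighbors.

Some vertices have a *role*, which is a type:

- a bottom vertex is its own role;
- the role of $a$, $w_a$ and $y_a$ is the fan of $a$;
- the role of $\alpha_R$ is $(R,R)$, and that of $\gamma_k$ is $(A^k,A^k)$;
- $x$ and $g$ have the role $(A^k,A^k)$ in either copy.

If all reports have roles in one copy, the *vote* is the outcome of the strong rule in that copy, taking the first copy if both qualify. Otherwise the vote is $\bot$. The mechanism returns the first item below that exists, with ties broken in a fixed order:

1. the common report, if all reports are equal;
2. a vertex of class 1, or a vertex $w_a$, permitted by all reports;
3. the vote, if all reports have roles and these like a common site;
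4. a vertex of class 0 permitted by all reports;
5. the vote, if it is not $\bot$;
6. a parent permitted by all reports;
7. $\rho$.

Only SP needs proof. Fix an agent at $v$, and assume that the others are not all at $v$. Let $X$ be the set of vertices permitted by all the others. It is closed under pointers. We use three observations.

- Anything she can obtain is in $X$ or is a site produced by the vote.
- If she can obtain a site that her role likes, or accepts, then so does the truthful vote.
- Her truthful cost is at most $d(v,\rho)$.

If $v$ is the root, her cost is 0. If $v$ is a parent, she gets $v$ whenever $v\in X$, and otherwise has cost 1.

For a middle vertex $v$, we must show that she gets $v$ if she can obtain it, and has cost at most 1 if she can obtain a neighbor. Suppose first that $p(v)\in X$. If another agent is at $p(v)$, she gets $p(v)$ and cannot obtain $v$. Otherwise the others are at $v$ or its bottom neighbors. Then $v$ is a site and item 3 returns $v$, or $v=y_e$ and item 3 returns $e$. The remaining possibilities fall into three cases.

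*Case 1: $v$ is a site.* Items 2 and 4 do not apply, so she gets $v$ if she can obtain it. If a neighbor other than $p(v)$ is in $X$, all the others are at that neighbor or at $x$. All roles then like $v$, and she gets $v$.

*Case 2: $v$ is one of $w_a,y_a,\alpha_R,\gamma_k$.* If $v\in X$, then $v=w_a$ and item 2 returns it. Items 2–4 always give her cost at most 1, and her role likes exactly the adjacent sites. This handles obtainable sites. If any other non-parent neighbor is in $X$, then $X$ contains one of $s,s'$ that she permits, so one of items 2–4 applies.

*Case 3: $v\in\Gamma$.* If $v\in X$, item 2 or 4 returns $v$. If $v=g$ and she can obtain a site, all the others have roles. Those not at $g$ permit no middle vertex that $g$ permits, so she gets a site.

Otherwise, suppose $v\notin X$ and a middle neighbor of $v$ is in $X$. Then $v$ points to some $u\in X$, since the ends of each edge in (E1) without a pointer both point to the third vertex of their triangle. If item 2 applies, it returns a neighbor of $v$. If not, $u$ has class 0. Item 3 does not apply, because if $v\in\{x,g\}$, no other vertex with a role permits $u$. So item 4 returns some $z$.

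Suppose $z$ is not a neighbor of $v$. Then $v$ has class 2, and $vu$ is an edge of $\Gamma$. Another agent's location permits $u$ and $z$ but not $v$. The pointer paths from it and from $v$ to $u$ and $z$ form a closed walk of length at most 7 that uses $vu$ exactly once. This is impossible, since a cycle of pointers through $vu$ either lies in $\Gamma$ or contains a path in $\Gamma$ between two terminals.

Finally, let $v$ be a bottom vertex, and suppose she can obtain $u$ with $d(v,u)\le2$.

- If $u$ is a site, the truthful vote is at least as close. Only $t^*$ can be diverted by item 4, at cost 2. If she can obtain $e$, all roles accept and hence like $e$, so item 3 applies first.
- If $u$ is a bottom vertex, all the others are at $u$. Either $u$ and $v$ like a common site and her cost is 1, or they are nonadjacent and accept the same set. In the latter case, SP of the strong rule puts the vote in that set, and her cost is at most 2.
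- If $u$ is a middle vertex adjacent to a site that she likes, all the others are at $u$ or $x$. All roles like that site, and her cost is 1.
- In the remaining cases, $u$ is a parent, or $v=t^*$ and $u$ is $s$, $s'$ or some $w_b$. Then $d(v,u)=2$, and $X$ contains a vertex other than $\rho$ that she permits. The outcome is not $\rho$, so her cost is at most 2. ∎

**Lemma 6.3.** If $D$ has a strong rule for $n$ agents, then $G$ has an admissible $n$-agent mechanism.

*Proof.* Attach the blocks one at a time. Suppose $G'$ has an admissible mechanism and a block $B$ is attached at its root $\rho$. Use Lemma 6.2 if all reports are in $B$. Otherwise, replace the reports in $B$ by $\rho$ and use the mechanism on $G'$.

An agent in $B$ ranks $G'$ as $\rho$ does. When all the others are in $B$, she can obtain $\rho$, which is at least as good for her as anything in $G'$. An agent outside $B$ can reach $B\setminus\{\rho\}$ only if all the others are in $B$. In that case she can already obtain the closer vertex $\rho$ in the mechanism on $G'$. So the combined mechanism is SP, and it is clearly anonymous and onto. ∎

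### 6.3 From Mechanisms to Rules

Let $f$ be an admissible mechanism on $G$ for $2n\ge4$ agents. We first control its behavior when the agents form two equal groups. We then fix one group at $x$ and show that the remaining agents play a weak rule.

**Option sets.** Put $\mu(u,v)=f(u^n,v^n)$ and $O(u)=\{\mu(u,v):v\in V\}$. By anonymity and Lemma 3.2, $\mu(u,v)$ is a nearest point to $v$ in $O(u)$, and a nearest point to $u$ in $O(v)$. For adjacent $u,v$, write $u\to v$ if $v\in O(u)$. The following facts are consequences.

- (O1) If $z\in O(u)$, then $\mu(u,z)=z$, so no member of $O(z)$ is closer to $u$ than $z$ is. In particular, $u\to v$ excludes $v\to u$.
- (O2) For adjacent $u,v$, we have $\mu(u,v)\in N[u]\cap N[v]$. So an edge in no triangle has exactly one direction.
- (O3) If $y\in O(u)$ and $y\to z$, then $O(u)$ meets $N[z]\setminus\{y\}$, namely at $\mu(u,z)$.
- (O4) If $z\in O(u)\setminus\{u\}$, then some member of $O(u)$ within distance 2 of $z$ is closer to $u$. Indeed, take $\mu(u,v)$, where $v$ is a neighbor of $z$ closer to $u$.

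Fact (O4) allows an option set to skip a vertex, as in the sibling moves of [4]. This is the reason for the secondary blocks. For a block $B$, let $B^+$ be $B$ together with any secondary blocks attached at its parents.

**Lemma 6.4.** There is a block $B$ with root $\rho$ such that, for every $u\in B$, we have $\rho\in O(u)$ and

$$d(u,z)\le d(u,\rho)\quad\text{for all }z\in O(u)\cap B^+.\tag{4}$$

*Proof.* The graph $G-\rho_0$ has two components. Suppose each contains a vertex $z_i\in O(\rho_0)$ at distance at least 2 from $\rho_0$. We may assume that $\mu(z_1,z_2)$ is outside the component of $z_1$. By (O4), it is joined to $z_1$ within $O(z_1)$ by steps of length at most 2. One of the visited vertices is within distance 1 of $\rho_0$, contradicting (O1).

So in one component, $O(\rho_0)$ contains only neighbors of $\rho_0$. If it contains none, let $B$ be the corresponding primary block. Otherwise, let $B$ be the secondary block attached at one of them. In both cases $O(\rho_0)\cap B^+=\{\rho\}$. Thus $\mu(\rho_0,z)=\rho$, and hence $\rho\in O(z)$, for every $z\in B^+$. Now (4) follows from (O1). ∎

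From now on we work in this block. For a middle vertex $u$, the bound in (4) is 2.

**Lemma 6.5.** There is no path $v_0\to v_1\to v_2\to v_3$ of middle vertices in which $v_1v_2$ is an edge of $\Gamma$.

*Proof.* By (3), the only vertex of $N[v_2]\setminus\{v_1\}$ within distance 2 of $v_0$ is $v_2$. So (O3) and (4) give $v_2\in O(v_0)$. Applying (O3) again, $O(v_0)$ meets $N[v_3]\setminus\{v_2\}$. By (3), every vertex of this set is at distance at least 3 from $v_0$, contradicting (4). ∎

**Lemma 6.6.** Every edge of $\Gamma$ is directed toward its lower class.

*Proof.* Every edge of $\Gamma$ has a direction, by (O2). As in the Gallai–Roy theorem, color each vertex by the length of the longest directed path in $\Gamma$ that starts there. By Lemma 6.5 and the girth of $\Gamma$, this is a proper coloring with colors $0,1,2$ that decrease along directed edges. By uniqueness, the colors are a permutation of the classes.

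Consider a triangle from (E1). Let $u,v$ be its two vertices of the same class, with color $c$, and suppose the third vertex has a larger color. By (O2), $\mu(u,v)$ lies in the triangle. So we may assume $u\to y$ for another vertex $y$ of the triangle.

If $c=0$, a directed path of length 2 in $\Gamma$ ends at $u$, contradicting Lemma 6.5.

If $c=1$, take $k\to u$ in $\Gamma$. By (O3), (3) and (4), $O(k)$ contains a vertex $y'\ne u$ of the triangle. Its color is positive, so $y'\to k'$ for some neighbor $k'$ in $\Gamma$. Every vertex of $N[k']\setminus\{y'\}$ is at distance at least 3 from $k$, contradicting (O3) and (4).

The two triangles therefore show that class 2 has a larger color than class 1, and class 1 a larger color than class 0. ∎

**Lemma 6.7.** The set $O(x)$ contains every site and no vertex $y_a$.

*Proof.* Directed paths of length 2 in $\Gamma$ start at $x$ and $g$, and end at $s$ and $s'$. The edges $xw_a$ and $ga$ lie in no triangle, so Lemma 6.5 gives $x\to w_a$ and $g\to a$. It also shows that $O(s)$ contains no middle neighbor of $s$, and likewise for $s'$.

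If $O(g)$ contained a neighbor of $s$, then $\mu(g,s)$ would be $s$ or $p(s)$. Both are at distance 3 from $g$. Hence $O(g)$ contains no $w_a$ or $y_a$. The same argument for $x$ and $s'$ shows that $O(x)$ contains no $y_a$.

Suppose $a\to w_a$. By (O3), $O(g)$ meets $N[w_a]\setminus\{a\}$. The members of this set within distance 2 of $g$ are $w_a$ and vertices $y_b$, which we have just excluded. So $w_a\notin O(a)$.

Finally, $w_a\in O(x)$ implies $\mu(x,a)\in N[a]\cap O(x)\subseteq\{a,w_a\}$. Since $\mu(x,a)\in O(a)$, it equals $a$. ∎

**Fixing half of the agents.** Let $F=f(x^n,\cdot)$. This is an anonymous SP mechanism for $n$ agents, and its range is $O(x)$ by Lemma 3.2. Write $\beta_R=p(\alpha_R)$ and $w(S)=\{w_a:a\in S\}$.

The range contains all sites and $\rho$. By (4) and Lemma 6.7, every member of the range within distance 2 of the following vertices appears in the table.

| Vertex | Distance 1 | Distance 2 |
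|---|---|---|
| ordinary type $(L,M)$ | $L$ | $M\setminus L$, $w(L)$ |
| $\alpha_R$ | $R$ | $w(R)$, $\rho$ |
| $\beta_R$ | $\rho$ | $R$, other neighbors of $\rho$ |
| $\gamma_k$ | $A^k$ | $A^{3-k}$, $w(A^k)$, $\rho$ |
| $t^*$ of copy $k$ | $e$ | $A^k\setminus\{e\}$, $w(A^k)$, $s$ |

**Lemma 6.8.** Let $b$ be a site. Suppose every agent is at an ordinary type, at some $\alpha_R$, or at some $\gamma_k$. If $b\ne e$, suppose also that nobody is at the vertex $\alpha_{\{e\}}$ of the copy of $b$. Then the outcome of $F$ is not $w_b$.

*Proof.* Each such location $v$ is strictly closer to $b$ than to $w_b$. Indeed, the other neighbors of $w_b$ are $x$, $s$, $p(w_b)$, $y_e$, and $y_a$ for $a\in R(b)$. None is adjacent to $v$. If $d(v,b)$ has its largest value 3, none is within distance 2 of $v$ either.

Suppose the outcome is $w_b$, and move the agents to $b$ one at a time. By SP, the outcome stays in $N[b]\cap O(x)\subseteq\{b,w_b\}$, and it ends at $b$. The first agent who changes it to $b$ has gained by lying. ∎

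**Veto power.** Call a region $R$ *dominant* if $F$ never returns $\rho$ when at least $\lfloor n/2\rfloor$ agents are at $\alpha_R$.

**Lemma 6.9.** One of the two copies has no dominant region.

*Proof.* Let $R\subseteq A^1$ be dominant, and let $\lfloor n/2\rfloor\le k<n$. For any other region $R'$, consider the profile $(\alpha_R^k,\beta_{R'}^{n-k})$. The first group can obtain $\rho$ by joining the second. So the outcome is in $R\cup w(R)$, which the second group finds worse than $R'$. Hence no site outside $R$ can be obtained against $\alpha_R^k$.

At $(\alpha_R^k,\gamma_2^{n-k})$, the second group can obtain a site in $R$. The outcome is therefore a site, $\rho$, or a member of $w(A^2)$. By dominance, Lemma 6.8 and the previous paragraph, it is in $R$. So the first group in $(\gamma_1^k,\gamma_2^{n-k})$ can obtain a site in $A^1$, and the outcome of that profile is in $A^1$.

Take $k=\lfloor n/2\rfloor$. A dominant region in $A^2$ would put the same outcome in $A^2$, by the symmetric argument. ∎

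Fix a copy with no dominant region.

**Lemma 6.10.** Let $R\ne\{e\}$ and $R'\ne R$ be regions of this copy. If some agent is at $\alpha_{R'}$, the outcome of $F$ is not in $R$.

*Proof.* Write $\alpha=\alpha_{\{e\}}$, $\beta=\beta_{\{e\}}$ and $c=\alpha_R$. Let $m$ be the least integer with $F(\alpha^{n-m},\beta^m)=\rho$. Since $\{e\}$ is not dominant, $1\le m\le\lceil n/2\rceil$.

Consider $(\alpha^{n-m+1},c^{m-1})$. The outcome is not $\rho$, since otherwise $m-1$ agents at $\beta$ could obtain $\rho$, contrary to the choice of $m$. The first group can obtain $\rho$, because $R$ is not dominant and $m-1\le\lfloor n/2\rfloor$. So the outcome is $e$ or $w_e$, and by Lemma 6.8 it is $e$. Lemma 3.2 now gives

$$F\big((t^*)^{n-m},\alpha,c^{m-1}\big)=e.$$

Let $P=((t^*)^{n-m},\beta,c^{m-1})$. The agent at $\beta$ can obtain $e$, so $F(P)$ is $e$, $\rho$, or a neighbor of $\rho$.

Suppose $F(P)=e$. Then $F(\alpha^{n-m},\beta,c^{m-1})=e$ as well. If $m=1$, this contradicts the definition of $m$. If $m>1$, the agents at $c$ gain by reporting $\beta$ and obtaining $\rho$.

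So $F(P)$ is at distance at least 3 from $t^*$. The agents at $t^*$ cannot gain by reporting $c$, and hence $F(\beta,c^{n-1})\notin R\cup w(R)$. In that profile the agents at $c$ can obtain $\rho$. Therefore

$$F(\beta,c^{n-1})=\rho.$$

An agent at $\alpha_{R'}$ prefers $\rho$ to every site in $R$, so $F(\alpha_{R'},c^{n-1})\notin R$. As $R$ is the set of best outcomes for $c$, no reports of the other $n-1$ agents produce an outcome in $R$. ∎

**Lemma 6.11.** The domain $D$ has a weak rule for $n$ agents.

*Proof.* In the chosen copy, represent each ordinary type $(R,R)$, where $R$ is a region, by $\alpha_R$. Represent every other ordinary type by its bottom vertex. Apply $F$, and replace the outcome by $\bot$ unless it is a site of this copy other than $e$.

By Lemma 6.8, no $w_b$ occurs. By the table, a strict improvement for a type is then a strict decrease in distance for its representative, so the rule is SP. Lemma 6.10 and $F(\alpha_R^n)\in R$ give the remaining property. ∎

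### 6.4 The Main Result

*Proof of Theorem 6.1.* Compute the ballot system of Theorem 4.4, the domain of Theorem 5.3, and then $G$. The graph $\Gamma$ is fixed and does not depend on the machine.

If the machine does not halt, there are strong rules for all $n$, and Lemma 6.3 applies. If it halts, an admissible mechanism for $2n\ge4$ agents gives a weak rule by Lemma 6.11, and hence an $(n-1)$-threshold system. This is impossible for large $n$. ∎

**Corollary 6.12.** The following hold already for finite unweighted graphs of diameter at most 8.

1. Having an admissible mechanism for every $n$ is $\Pi^0_1$-complete, and in particular undecidable.
2. Among graphs that fail for some $n$, the least such $n$ is bounded by no computable function of the number of vertices.
3. For the egalitarian (maximum) cost, no algorithm distinguishes graphs that have an anonymous SP 8-approximation for every $n$ from graphs on which, for some $n$, no anonymous SP mechanism has a finite ratio.

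*Proof.* For fixed $n$, existence is decidable by exhaustive search. Together with Theorem 6.1 and the $\Sigma^0_1$-completeness of halting [14], this gives (1). A computable bound would reduce the problem to finitely many such searches, which gives (2).

For (3), a finite ratio forces $f(v^n)=v$, so the mechanism is onto. Conversely, an admissible mechanism is optimal when all agents share a vertex. On any other profile the optimum is at least 1 and the cost is at most 8. ∎

## 7 Conclusion and Open Questions

On continuous networks, the existence of admissible mechanisms for all $n$ is decided by looking for a cycle. We have shown that on finite unweighted graphs it cannot be decided at all. Characterizations such as those for discrete lines, cycles and trees [3, 4] can therefore yield an effective existence test only on restricted classes of graphs.

Our graphs have small diameter and unbounded degree. We do not know whether the problem is decidable for planar graphs or for graphs of bounded degree. The construction also relies on ties, so it leaves open the case of weighted graphs in which all distances are distinct. Finally, the impossibility proof splits the agents into two equal groups, and does not address the version in which only odd $n$ are required.
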